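# Breaking Spectra: How Optimizers with Memory Violate the Conservation Laws of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite learning rate breaks the conservation laws that symmetry gives to gradient flow. For SGD without weight decay, the breaking is centrifugal: the norm of a scale-invariant weight can only grow. We ask how much of this is forced on other optimizers. We consider every optimizer whose step is a fixed linear combination of current and past gradients, with summable memory, and attach to it a function of frequency, its *breaking spectrum* $K$. This function gives the exact violation of the scale and rescale laws. Its mean is always one, so memory can redistribute the violation but cannot remove it. An optimizer that is stable on quadratics up to $\Lambda$ (learning rate times curvature) must have $\max K\ge\Lambda/4+1/\Lambda$, and this is sharp for every $\Lambda\ge2$. Finally, the sign of $K$ decides whether normalization makes every learning rate safe in the absence of weight decay. If $\min K>0$, full-batch gradients tend to zero on every smooth scale-invariant loss at every learning rate. If $\min K<0$, as happens with any gradient delay, there is a smooth scale-invariant loss on which they stay away from zero for an open set of initializations.

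## 1 Introduction

In mechanics, a conservation law is often most informative when it fails, because the failure measures the forces that the ideal model left out. Kunin et al. (2021) brought this view to neural networks. Gradient flow conserves the norm of a weight that precedes a normalization layer, whereas SGD increases its square by $\eta^2|g|^2$ at each step. They called this the centrifugal effect of discretization. The effect is useful. A larger norm means a smaller effective learning rate, and so gradient descent on a smooth scale-invariant loss approaches stationarity for every $\eta$ (Arora et al., 2019).

For momentum, Kunin et al. found the discrete algebra opaque and used a modified differential equation instead. That approach suggests that the effect is optional. By combining past gradients, an optimizer can cancel the leading correction in its modified equation, or change its sign. This leads to our question: *is the centrifugal effect a law of discrete optimization, or can an optimizer cancel or reverse it, and what happens to training if it does?*

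We answer this for linear optimizers, a class that includes heavy ball, Nesterov momentum, mixtures of momentum buffers, and extrapolated or delayed gradients. It excludes coordinate-wise adaptive methods such as Adam. Weight decay is zero unless stated otherwise. Our contributions are:

1. We define the breaking spectrum $K$ of an optimizer and compute it for standard methods (section 3).
2. We express the violation of the scale and rescale laws exactly in terms of $K$, and deduce that no linear optimizer keeps these laws (section 4).
3. We find the least peak breaking compatible with a given range of stable learning rates. Heavy ball exceeds it by a factor that tends to two (section 5).
4. We prove that $\min K>0$ makes every learning rate safe on smooth scale-invariant losses, and that $\min K<0$ does not. Only the borderline $\min K=0$ is left undecided (section 6).

## 2 Related work

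**Broken conservation laws.** Tanaka & Kunin (2021) and Marcotte et al. (2024) study symmetry and momentum in continuous time. Yi & You (2026) classify the quantities that survive gradient, heavy ball and Nesterov steps in several architectures. For scale-invariant weights under heavy ball, finite-step norm relations appear in Li & Arora (2020), Heo et al. (2021), Wan et al. (2021) and Itin (2026). These works examine particular update rules. We let the rule vary, which makes it possible to ask for an optimal rule and for a converse.

**Convergence at every learning rate.** The closest result is that of Arora et al. (2019), for gradient descent and SGD; see also Wu et al. (2018) and Li et al. (2022). We borrow their idea that the growing norm acts as an AdaGrad denominator. For SGD this follows from Pythagoras' theorem. With general memory, one must first rule out that the iterate passes near the singularity at the origin, which is the purpose of Theorem 3. We know of no earlier criterion that separates the optimizers with this property from those without it.

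**Frequency-domain methods.** Our tools come from numerical analysis and control. Quadratic identities for multistep methods are classical (Dahlquist, 1978; Eirola & Sanz-Serna, 1992). In our notation, A-stability would require $K\le0$, which is impossible for an explicit method (Dahlquist, 1963). Scale symmetry turns out to reward the opposite sign.

Jeltsch & Nevanlinna (1982) use function theory to trade stability against accuracy. Mapping a slit domain conformally, as we do in Theorem 2, is the gain-margin technique of Tannenbaum (1980), which Ugrinovskii et al. (2023) applied to convergence rates. Prescribing gradients along a cycle, as we do in Theorem 5, follows Lessard et al. (2016) and Goujaud et al. (2023). The auxiliary sequence $z_n$ below is standard in analyses of momentum (Ghadimi et al., 2015).

## 3 Memory in the Optimizer Shapes a Breaking Spectrum

**Symmetries.** Scale symmetry of a set of parameters $\mathcal A$ has the generator $J=\operatorname{diag}(\mathbf 1_{\mathcal A})$. Rescale symmetry between $\mathcal A_1$ and $\mathcal A_2$ has the generator $J=\operatorname{diag}(\mathbf 1_{\mathcal A_1}-\mathbf 1_{\mathcal A_2})$. In both cases every batch gradient satisfies

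$$\langle\theta,Jg(\theta)\rangle=0,\tag{1}$$

and gradient flow conserves $Q(\theta)=\langle\theta,J\theta\rangle$. The law associated with translation symmetry is linear, so every optimizer below keeps it.

**Linear optimizers.** Let $g_n$ be the batch gradient at $\theta_n$. A *linear optimizer* is an update

$$\theta_{n+1}=\theta_n-\eta\sum_{j=0}^n w_j\,g_{n-j},\qquad \sum_{j\ge0}w_j=1,$$

whose real tails $\kappa_j=\sum_{l\ge j}w_l$ satisfy $\|\kappa\|:=\sum_{j\ge0}|\kappa_j|<\infty$. The normalization makes $\eta$ the total displacement eventually caused by a unit gradient. The tail $\kappa_j$ is the share of that displacement still outstanding after $j$ steps, and $\kappa_0=1$.

If the gradients were switched off at step $n$, the parameters would coast to the *resting point*

$$z_n=\theta_0-\eta\sum_{k<n}g_k,\qquad\text{and}\qquad\theta_n=z_n+\eta\sum_{k<n}\kappa_{n-k}\,g_k.\tag{2}$$

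**The spectrum.** The *breaking spectrum* of the optimizer is the continuous function

$$K(\omega)=1+2\sum_{j\ge1}\kappa_j\cos j\omega,\qquad m=\min K,\qquad M=\max K.$$

The following examples, with $0\le\beta<1$, come directly from the definition.

| Optimizer | $\kappa_j$ for $j\ge1$ | $K(\omega)$ | $m$ |
|---|---|---|---|
| SGD | $0$ | $1$ | $1$ |
| Heavy ball | $\beta^j$ | $K_\beta=\frac{1-\beta^2}{1-2\beta\cos\omega+\beta^2}$ | $\frac{1-\beta}{1+\beta}$ |
| Nesterov | $\beta^{j+1}$ | $1-\beta+\beta K_\beta$ | $\frac{(1-\beta)(1+2\beta)}{1+\beta}$ |
| Extrapolation $g_n+\alpha(g_n-g_{n-1})$, $\alpha\ge0$ | $-\alpha,0,0,\dots$ | $1-2\alpha\cos\omega$ | $1-2\alpha$ |
| One-step delay | $1,0,0,\dots$ | $1+2\cos\omega$ | $-1$ |

Two general rules, proved in appendix A, often settle the sign of $m$. If newer gradients receive more weight, meaning $w_0>w_1\ge w_2\ge\cdots$, then $m\ge w_0-w_1>0$. If the current gradient is not used, meaning $w_0=0$, then $m<0$.

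## 4 The Spectrum Gives the Exact Violation of Each Law

**Theorem 1 (Spectral law).** *Run a linear optimizer with any learning rate on any sequence of losses satisfying (1), and put $\hat g(\omega)=\sum_{k<n}g_ke^{ik\omega}$. Then*

$$Q(z_n)-Q(\theta_0)=\eta^2\sum_{j,k<n}\kappa_{|j-k|}\langle g_j,Jg_k\rangle=\frac{\eta^2}{2\pi}\int_{-\pi}^{\pi}K(\omega)\,\hat g(\omega)^*J\hat g(\omega)\,d\omega.$$

*In particular, for a scale symmetry,*

$$m\,\eta^2\sum_{k<n}|g_k^{\mathcal A}|^2\;\le\;|z_n^{\mathcal A}|^2-|\theta_0^{\mathcal A}|^2\;\le\;M\,\eta^2\sum_{k<n}|g_k^{\mathcal A}|^2.\tag{3}$$

*If $\mathcal A$ has at least two parameters, neither constant can be improved.*

*Proof.* We have $Q(z_{k+1})-Q(z_k)=-2\eta\langle z_k,Jg_k\rangle+\eta^2Q(g_k)$. Eliminate $z_k$ with (2) and sum over $k$. For arbitrary input vectors $g_k$, this gives

$$Q(z_n)-Q(\theta_0)=\eta^2\sum_{j,k<n}\kappa_{|j-k|}\langle g_j,Jg_k\rangle-2\eta\sum_{k<n}\langle\theta_k,Jg_k\rangle.\tag{4}$$

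The last sum vanishes by (1). The numbers $\kappa_{|j|}$ are the Fourier coefficients of $K$, which gives the integral form. Parseval's identity then gives (3). Appendix A proves sharpness. ∎

**A sum rule.** Since $\kappa_0=1$, every linear optimizer satisfies

$$\frac1{2\pi}\int_{-\pi}^{\pi}K(\omega)\,d\omega=1.$$

Thus $m\le1\le M$, and either equality forces the optimizer to be SGD. No linear optimizer keeps the conservation laws, and SGD alone minimizes the worst-case growth in (3).

For example, extrapolation with $\alpha=\frac12$ is the second-order Adams–Bashforth method. Its modified equation has no term of order $\eta$, and correspondingly $K(0)=0$. The breaking has moved to alternating gradients, where $K(\pi)=2$.

**Noise and weight decay.** If the gradients are square integrable with conditional mean zero, the cross terms vanish in expectation. All linear optimizers then obey the SGD formula on average. Weight decay $\lambda$ is also covered by (4): the inputs become $g_k+\lambda\theta_k$, and the last term becomes the centripetal term $-2\eta\lambda\sum_{k<n}Q(\theta_k)$.

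## 5 A Wider Stable Range Forces Stronger Breaking

One reason to use memory is that it permits larger learning rates. Define the *stable range* $\Lambda$ as the supremum of those $\ell$ for which the optimizer converges to $0$ on the loss $\frac s2x^2$ whenever $0<\eta s<\ell$. Gradient descent has $\Lambda=2$, and heavy ball has $\Lambda=2\frac{1+\beta}{1-\beta}$.

**Theorem 2 (The price of stability).** *Every linear optimizer has $0<\Lambda<\infty$ and*

$$M\;\ge\;\frac\Lambda4+\frac1\Lambda .$$

*For every $\Lambda_*\ge2$ there is a sequence of linear optimizers, with exponentially decaying memory and $m>0$, along which $\Lambda\to\Lambda_*$ and $M\to M_*:=\Lambda_*/4+1/\Lambda_*$.*

The proof considers the transfer function of the optimizer on the unit disc. Stability forbids it from taking values on a ray, and the bound $K\le M$ confines it to a half-plane. Opening the resulting slit half-plane with a square root reduces the claim to Harnack's inequality. Appendix B has the details.

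**Heavy ball is not optimal.** Heavy ball has $M=\Lambda/2$. At $\beta=0.9$ this means $\Lambda=38$ and $M=19$, while the same range is available with $M<9.53$. The spectra of the optimal sequence converge, for $0<|\omega|\le\pi$, to

$$K_*(\omega)=M_*-\sqrt{\big(M_*^2-\csc^2(\omega/2)\big)_+}\,.$$

This spectrum has a flat top at low frequencies, where heavy ball has a peak.

## 6 Combining Symmetry and the Spectrum to Decide Convergence

Suppose that the parameters are partitioned into $B$ blocks. Suppose also that the loss $\mathcal L$ is scale invariant in each block and is $C^2$ wherever all blocks are nonzero. Growing norms shrink the gradient trivially, so we measure stationarity by the scale-free quantity

$$\Gamma(\theta)^2=\sum_{\mathcal A}|\theta^{\mathcal A}|^2\,|\nabla_{\mathcal A}\mathcal L(\theta)|^2 .$$

We call an optimizer *self-tuning* if its full-batch run is well defined and $\Gamma(\theta_n)\to0$ for every such loss, every $\eta>0$, and every initialization with nonzero blocks.

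**A positive spectrum creates a barrier.** Theorem 1 keeps the resting point away from the origin. Gradients, however, are evaluated at $\theta_n$, which can be far from $z_n$ when $\eta$ is large. The next result controls $\theta_n$ itself, with no smoothness assumption.

**Theorem 3 (Centrifugal barrier).** *Let $m>0$. In a single scale-invariant block with $\theta_0\ne0$, put $\rho_n^2=|\theta_0|^2+\eta^2\sum_{k<n}|g_k|^2$. For every learning rate and every sequence of batches,*

$$\langle\theta_n,z_n\rangle>0\qquad\text{and}\qquad m\rho_n\le|\theta_n|\le2\sqrt M\,\rho_n .$$

*Proof.* The iterate $\theta_n$ does not depend on the $n$-th input. We may therefore replace that input by the fictitious vector $z_n/\eta$, which makes the next resting point zero. Identity (4) for these $n+1$ inputs gives

$$2\langle\theta_n,z_n\rangle\ge|\theta_0|^2+m\Big(\eta^2\sum_{k<n}|g_k|^2+|z_n|^2\Big)\ge m(\rho_n^2+|z_n|^2)\ge2m\rho_n|z_n| .$$

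By (3), $\sqrt m\,\rho_n\le|z_n|\le\sqrt M\,\rho_n$. The first claim follows, and Cauchy–Schwarz gives the lower bound. By induction, the run never meets the origin.

For the upper bound, $1+2\sum_{j\ge1}\kappa_j^2$ is the mean of $K^2$, which is at most $M$ by the sum rule. Hence (2) and Cauchy–Schwarz give $|\theta_n-z_n|\le\sqrt M\,\rho_n$. ∎

**A positive spectrum makes every learning rate safe.** Let $S$ be the largest operator norm of the Hessian of $\mathcal L$ over points with unit blocks. Let $\Delta=\max\mathcal L-\min\mathcal L$, and let $G$ be a constant that bounds $|\theta^{\mathcal A}||g^{\mathcal A}|$ for every block and every batch gradient. For full batches, all three are finite by compactness. Put

$$D=\frac{2S\|\kappa\|^2}{m^2},\qquad\gamma=\frac{\eta}{\min_{\mathcal A}|\theta_0^{\mathcal A}|^2}.$$

**Theorem 4 (Convergence).** *Let $m>0$, and let $\eta>0$ be arbitrary.*

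*(a) With full-batch gradients,*
$$\eta\sum_{n\ge0}|g_n|^2\le2\Delta+2BD\Big(2D\gamma+\frac{\gamma^2G^2}{m^2}\Big).$$
*The iterates are bounded and $\sum_n\Gamma(\theta_n)^2<\infty$. In particular, the optimizer is self-tuning.*

*(b) With conditionally unbiased batch gradients that satisfy (1) in each block and have $G<\infty$,*
$$\frac1T\sum_{n<T}\mathbb E\,\Gamma(\theta_n)^2=O\Big(\frac{\log T}{\sqrt T}\Big).$$

The proof, in appendix C, follows the loss along the resting points. Theorem 3 keeps each Taylor expansion away from the singularity.

**A negative value in the spectrum creates a trap.** If $K$ takes both signs, an oscillation at one frequency pushes the norm outward while an oscillation at another pulls it inward. The two effects can balance. The balance can also be stable, and then the effective learning rate never decays.

**Theorem 5 (Non-convergence).** *If $m<0$, there is a $C^\infty$ scale-invariant loss on $\mathbb R^2\setminus\{0\}$ with the following property. For every $\eta>0$ there is a nonempty open set of initializations from which the full-batch iterates stay in a compact subset of $\mathbb R^2\setminus\{0\}$ and satisfy $\liminf_n\Gamma(\theta_n)>0$.*

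The construction is in appendix D. The runs start with empty memory, like all runs in this paper.

**Corollary 6.** *With the distance $\|\kappa-\kappa'\|$, the set of self-tuning linear optimizers has interior $\{m>0\}$ and closure $\{m\ge0\}$.*

*Proof.* The set lies between $\{m>0\}$ and $\{m\ge0\}$ by Theorems 4 and 5, and $m$ is continuous. If $m=0$, multiplying $\kappa_1,\kappa_2,\dots$ by $1+t$ changes $m$ to $-t$ for $|t|<1$. So both signs occur arbitrarily nearby. ∎

For example, every linear optimizer with $w_0>w_1\ge w_2\ge\cdots$ is self-tuning. Extrapolation is self-tuning for $0\le\alpha<\frac12$ and is not for $\alpha>\frac12$, which includes optimistic gradient descent at $\alpha=1$. A delay of even one step destroys the property, and no linear filtering of the delayed gradients restores it.

## 7 Conclusion

Among linear optimizers, the centrifugal effect is universal on average over frequency, while its distribution over frequency is a design choice. The peak of the spectrum must grow with the stable range, at a rate that we determined exactly. The sign of its minimum decides whether scale symmetry protects training from a learning rate that is too large.

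We have not classified the optimizers with $m=0$. Theorem 5 concerns a constructed loss and full batches, so it does not say how often such traps occur in practice. The convergence criterion also remains to be extended to weight decay and to adaptive methods.

## A Properties of the Spectrum

**Decreasing weights.** If $w_0>w_1\ge w_2\ge\cdots$, then $\kappa_l=\sum_j(w_j-w_{j+1})(j+1-l)_+$, and all terms are nonnegative. Exchanging sums gives Fejér's representation

$$K(\omega)=\sum_{j\ge0}(w_j-w_{j+1})\,\big|1+e^{i\omega}+\dots+e^{ij\omega}\big|^2\ge w_0-w_1 .$$

**Delay.** If $w_0=0$, then $\kappa_1=1$, so the mean of $K(\omega)(1-\cos\omega)$ is $1-\kappa_1=0$. Since $K$ is continuous with mean one, it must be negative somewhere.

**Sharpness in Theorem 1.** The extreme eigenvalues of the real symmetric Toeplitz matrices $(\kappa_{|j-k|})_{j,k<n}$ converge to the minimum and maximum of their continuous symbol $K$ (Grenander & Szegő, 1958). Let $(c_k)$ be a real eigenvector for one of these eigenvalues.

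Work in a plane of the block that contains $\theta_0\neq0$. Let $g_k$ be $\varepsilon c_k$ times the unit vector obtained by turning the direction of $\theta_k$ through $+90^\circ$. This is the gradient at $\theta_k$ of the scale-invariant loss $\theta\mapsto|\theta_k|\langle g_k,\theta\rangle/|\theta|$. As $\varepsilon\to0$, these unit vectors tend to a common limit. Hence $(|z_n|^2-|\theta_0|^2)/(\eta^2\sum_k|g_k|^2)$ tends to the chosen eigenvalue. ∎

## B Deriving the Price of Stability

### B.1 The transfer function

Put $h_j=1-\kappa_j$ and $W(q)=\sum_{j\ge0}w_jq^j$, and define

$$C(q)=\sum_{j\ge1}h_jq^j=\frac{qW(q)}{1-q}=\frac q{1-q}-\sum_{j\ge1}\kappa_jq^j .$$

The last expression extends $C$ continuously to the closed unit disc minus $\{1\}$. The real part of $q/(1-q)$ equals $-\frac12$ on the unit circle and exceeds $-\frac12$ inside it. By the maximum principle, the real part of the last sum is at most $(M-1)/2$. Therefore

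$$\operatorname{Re}C(e^{i\omega})=-\tfrac12K(\omega),\qquad\operatorname{Re}C(q)>-\tfrac12M\quad\text{for }|q|<1.\tag{5}$$

For $s>0$, consider a quadratic loss with an added force $f$ and $\eta=1$:

$$x_n=x_0-\sum_{k<n}h_{n-k}(sx_k+f_k).\tag{6}$$

Let $\chi_s(q)=1-q+sqW(q)=(1-q)(1+sC(q))$. Taking generating functions in (6) gives

$$x_n=x_0\,r_n(s)-\sum_{j=1}^n\phi_j(s)f_{n-j},\qquad\sum_nr_nq^n=\frac1{\chi_s},\qquad\sum_j\phi_jq^j=\frac{qW}{\chi_s}=\frac C{1+sC}.\tag{7}$$

We use two facts.

**(i)** If $r_n(s)$ is bounded, then $1/\chi_s$ is analytic in the open disc, so $C\ne-1/s$ there.

**(ii)** If $C\ne-1/s$ on the closed disc minus $\{1\}$, then $r(s)$ and $\phi(s)$ are absolutely summable. Indeed, $\chi_s(1)=s$, so $\chi_s$ has no zero in the closed disc. Wiener's lemma states that an absolutely summable power series with no zero in the closed disc has an absolutely summable reciprocal.

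By (5), fact (ii) applies whenever $0<s<2/M$. Hence $\Lambda\ge2/M$.

### B.2 The inequality

Put $a=1/\Lambda$, $b=M/2$ and $c=b-a\ge0$. By (i), $C$ omits $(-\infty,-a)$ on the open disc. It is an open map, so it also omits $-a$. Since $C(0)=0$, we have $a>0$, and so $\Lambda<\infty$.

By (5), $C+b$ takes values in the right half-plane minus $(0,c]$. Thus $(C+b)^2-c^2$ omits $(-\infty,0]$. Its principal square root $R$ is therefore analytic with positive real part, and Harnack's inequality gives

$$R(q)\le R(0)\,\frac{1+q}{1-q}\qquad\text{for }0<q<1.$$

As $q\uparrow1$, we have $(1-q)C(q)\to1$, and therefore $(1-q)R(q)\to1$. It follows that

$$\tfrac14\le R(0)^2=b^2-c^2=2ab-a^2 .$$

This rearranges to $M\ge\Lambda/4+1/\Lambda$.

### B.3 Optimizers that approach equality

Given $\Lambda_*\ge2$, put $b=\frac{\Lambda_*}8+\frac1{2\Lambda_*}$ and $c=\frac{\Lambda_*}8-\frac1{2\Lambda_*}\ge0$, so that $b^2-c^2=\frac14$. For $0<\tau<1$, define

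$$\zeta(q)=\frac12+\frac{\tau q}{1-q},\qquad C_\tau(q)=\frac{\sqrt{\zeta(q)^2+c^2}-b}\tau .$$

On the closed disc minus $\{1\}$, we have $\operatorname{Re}\zeta\ge(1-\tau)/2>0$. So the principal square root is analytic there, has positive real part, and omits $(0,c]$. Near $q=1$ it equals $\zeta\sqrt{1+c^2/\zeta^2}$, which differs from $\zeta$ by an analytic function. Thus $q/(1-q)-C_\tau$ is analytic in a neighborhood of the closed disc, has real coefficients, and vanishes at $0$. Its coefficients $\kappa_j$ define a linear optimizer with exponentially decaying memory.

We have $\operatorname{Re}C_\tau>-b/\tau$, so $M\le M_*/\tau$. Every real value of $C_\tau$ exceeds $(c-b)/\tau=-1/(\tau\Lambda_*)$, so $\Lambda\ge\tau\Lambda_*$ by (ii). The function $\Lambda/4+1/\Lambda$ is strictly increasing on $[2,\infty)$. Together with B.2, these bounds force $\Lambda\to\Lambda_*$ and $M\to M_*$ as $\tau\to1$.

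On the unit circle,

$$2\Big(\operatorname{Re}\sqrt{\zeta^2+c^2}\Big)^2=|\zeta^2+c^2|+\operatorname{Re}\zeta^2+c^2\le2(\operatorname{Re}\zeta)^2+2c^2=\tfrac12(1-\tau)^2+2c^2<2b^2,$$

so $m>0$. Finally, $\zeta(e^{i\omega})\to\frac i2\cot(\omega/2)$ as $\tau\to1$, and $4c^2=M_*^2-1$. This gives the formula for $K_*$. ∎

## C Deriving Convergence from a Positive Spectrum

We omit the block index in statements that hold within each block.

**A descent inequality.** Scale invariance gives $|v^\top\nabla^2\mathcal L(\theta)v|\le S\sum_{\mathcal A}|v^{\mathcal A}|^2/|\theta^{\mathcal A}|^2$. By (1) and Theorem 3,

$$\langle\theta_n,z_{n+1}\rangle=\langle\theta_n,z_n\rangle>0.$$

The three vectors $\theta_n,z_n,z_{n+1}$ all have norm at least $m\rho_n$. So every point on the segment from $\theta_n$ to $z_n$, or to $z_{n+1}$, has squared norm at least $m^2\rho_n^2/2$. Expand $\mathcal L(z_{n+1})$ and $\mathcal L(z_n)$ about $\theta_n$ and subtract:

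$$\mathcal L(z_{n+1})-\mathcal L(z_n)\le-\eta\langle\nabla\mathcal L(\theta_n),g_n\rangle+\frac S{m^2}\sum_{\mathcal A}\frac{|\theta_n^{\mathcal A}-z_n^{\mathcal A}|^2+|\theta_n^{\mathcal A}-z_{n+1}^{\mathcal A}|^2}{(\rho_n^{\mathcal A})^2}.$$

Put $e_k=\eta^2|g_k|^2/\rho_k^2$, so that $\rho_{k+1}^2=(1+e_k)\rho_k^2$. By (2) and the monotonicity of $\rho_k$, both $|\theta_n-z_n|/\rho_n$ and $|\theta_n-z_{n+1}|/\rho_n$ are at most $\sum_{k\le n}|\kappa_{n-k}|\sqrt{e_k}$. Summing over $n$ and applying Young's convolution inequality gives

$$\eta\sum_{n<T}\langle\nabla\mathcal L(\theta_n),g_n\rangle\le\Delta+D\sum_{\mathcal A}\sum_{n<T}e_n^{\mathcal A}.\tag{8}$$

Theorem 3 also gives $|g_n|\le G/(m\rho_n)$, and hence $e_n\le\bar e:=\gamma^2G^2/m^2$.

**Full batches.** If $\rho_n^2\ge2D\eta$, then $De_n\le\frac\eta2|g_n|^2$. The other indices $n<T$ form an initial segment. Its last index contributes at most $\bar e$ to $\sum_ne_n$. Its earlier indices contribute at most $2D\eta/\rho_0^2\le2D\gamma$, by telescoping $\rho_{n+1}^2-\rho_n^2$. So (8) yields

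$$\frac\eta2\sum_{n<T}|g_n|^2\le\Delta+BD(2D\gamma+\bar e),$$

which is the bound in (a). Each $\rho_n$ is therefore bounded. By Theorem 3, so is each $|\theta_n|$, and hence $\sum_n\Gamma(\theta_n)^2<\infty$.

**Stochastic batches.** We have

$$\rho_{n+1}^4-\rho_n^4=\eta^2|g_n|^2\rho_n^2(2+e_n)\le\frac{\eta^2G^2}{m^2}(2+\bar e),$$

so $\rho_T^2=O(\sqrt T)$ with a deterministic constant. Since $e_n\le(1+\bar e)\log(1+e_n)$,

$$\sum_{n<T}e_n\le(1+\bar e)\log(\rho_T^2/\rho_0^2)=O(\log T).$$

Taking expectations in (8) gives $\sum_{n<T}\mathbb E|\nabla\mathcal L(\theta_n)|^2=O(\log T)$. Finally, $\Gamma(\theta_n)^2\le4M\max_{\mathcal A}(\rho_T^{\mathcal A})^2\,|\nabla\mathcal L(\theta_n)|^2$ for $n<T$, which proves (b). ∎

## D Constructing a Trap from a Negative Spectrum

The run from $\sqrt\eta\,\theta_0$ with learning rate $\eta$ is $\sqrt\eta$ times the run from $\theta_0$ with learning rate $1$. So we may take $\eta=1$.

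Write $\theta=(\varepsilon x,y)$. For a smooth compactly supported function $F$, let $\mathcal L=\varepsilon^2F(x/y)$ when $y>0$, and let $\mathcal L=0$ otherwise. This loss is smooth and scale invariant on $\mathbb R^2\setminus\{0\}$. With $u_k=F'(x_k/y_k)/y_k$, the run is

$$x_n=x_0-\sum_{k<n}h_{n-k}u_k,\qquad y_n=y_0+\varepsilon^2\sum_{k<n}h_{n-k}\frac{x_ku_k}{y_k}.\tag{9}$$

We choose $F$ first and $\varepsilon$ last.

**Step 1: two frequencies in balance.** The function $K$ is continuous and even, and it takes both signs. Choose rational multiples $\omega_\pm\in(0,\pi)$ of $2\pi$ with $K(\omega_+)>0>K(\omega_-)$. Let $P$ be the least common period of the sequences $e^{i\omega_\pm n}$. For amplitudes $a_\pm>0$, phases $\varphi_\pm$ and $0<s<2/M$, define the $P$-periodic sequences

$$p_n=\sum_\pm a_\pm\cos(\omega_\pm n+\varphi_\pm),\qquad\xi_n(s)=-\sum_{j\ge1}\phi_j(s)\,p_{n-j}.$$

Put $C_\pm=C(e^{-i\omega_\pm})$. By (7), passing from $p$ to $\xi$ multiplies the complex amplitudes by $-C_\pm/(1+sC_\pm)$. Passing from $p$ to $s\xi+p$ multiplies them by $1/(1+sC_\pm)$. Using (5), we obtain

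$$V(s):=\frac1P\sum_{n=0}^{P-1}\xi_n(s)\big(s\xi_n(s)+p_n\big)=\frac14\sum_\pm a_\pm^2\,\frac{K(\omega_\pm)}{1-sK(\omega_\pm)+s^2|C_\pm|^2}.$$

Each fraction has derivative $K(\omega_\pm)^2>0$ at $s=0$. So $V$ is strictly increasing on an interval $(0,s_0)$, where $s_0<2/M$ does not depend on the amplitudes or phases. This monotonicity is what makes the balance stable.

**Step 2: a reference orbit.** By (6), $r_n(s)$ is a polynomial of the form $1-sH_n+O(s^2)$, where $H_n=h_1+\dots+h_n$. Since $h_j\to1$, there is an $N$ such that $H_n>H_k$ whenever $n\ge N$ and $k<n$. Call such a pair $(n,k)$ *late*. We make four choices in order.

1. Choose $\delta\in(0,s_0)$ such that $r_n(\delta)\ne0$ for all $n$, and $r_n(\delta)\ne r_k(\delta)$ for all late pairs. Only countably many values are excluded.
2. Choose $a_\pm>0$ so that $V(\delta)=0$. This is possible because the two terms of $V$ have opposite signs.
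3. Choose the phases so that the numbers $\xi_j:=\xi_j(\delta)$, for $0\le j<P$, are distinct and $\mu:=\min_j|\delta\xi_j+p_j|>0$. Each of these finitely many conditions excludes only the zero set of a nonzero analytic function of the phases.
4. Put $f_n=0$ for $n<N$ and $f_n=p_n$ for $n\ge N$, and let $x_n^*$ solve (6) with $s=\delta$. Choose $x_0^*$ so that $x_n^*\ne x_k^*$ for all late pairs, and $x_n^*\ne\xi_j$ for all $n,j$. By (7) and the first choice, only countably many values are excluded.

Since $r(\delta)$ and $\phi(\delta)$ are absolutely summable, $x_n^*-\xi_n\to0$. So the $P+1$ sets

$$\{x_n^*:n<N\}\qquad\text{and}\qquad\{x_n^*:n\ge N,\ n\equiv j\bmod P\}\cup\{\xi_j\}\quad(0\le j<P)$$

are compact and pairwise disjoint. Using cutoffs with disjoint supports, choose $F(t)$ equal to $\delta t^2/2$ near the first set and to $\delta t^2/2+p_jt$ near the set with index $j$. Then there is a $\sigma>0$ such that, for every $n$,

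$$F'(t)=\delta t+f_n\qquad\text{whenever }|t-x_n^*|\le\sigma.\tag{10}$$

**Step 3: the run tracks the reference orbit while $y$ is near $1$.** We claim that there are constants $c_0,c_1$, independent of $\varepsilon$, such that the following holds for all small $\nu>0$. If $|x_0-x_0^*|\le\nu$ and $|y_k-1|\le\nu$ for all $k\le n$, then for all $k\le n$,

$$|x_k-x_k^*|\le c_1\nu,\qquad u_k=\frac{\delta x_k}{y_k^2}+\frac{f_k}{y_k},\qquad|u_k-\delta x_k-f_k|\le c_0\nu.\tag{11}$$

Choose $c_0$ so that the second statement implies the third whenever $|x_k|\le\sup_j|x_j^*|+1$ and $\nu\le\frac12$. Put $c_1=\sup_j|r_j(\delta)|+c_0\sum_j|\phi_j(\delta)|$.

Suppose that (11) holds for all indices before $k$. Applying (7) to $x-x^*$ gives the first statement at $k$. For small $\nu$, this implies $|x_k-x_k^*|\le1$ and $|x_k/y_k-x_k^*|\le\sigma$. Then (10) gives the second statement, and the third follows. This proves the claim by induction.

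Fix such a $\nu$, small enough that also $\delta/(1-\nu/2)^2<s_0$ and $(\delta c_1+c_0)\nu<\mu/2$.

**Step 4: $y$ stays near $1$.** Consider the open set of initializations with $|x_0-x_0^*|<\nu$ and $|y_0-1|<\nu/4$. Let

$$\bar y_n=y_0+\varepsilon^2\sum_{k<n}\frac{x_ku_k}{y_k}$$

be the second coordinate of the resting point. While Step 3 applies, the summands are uniformly bounded. Then $\bar y_{n+1}-\bar y_n$ and $y_n-\bar y_n$ are both $O(\varepsilon^2)$ uniformly in $n$, the latter because $\|\kappa\|<\infty$.

We claim that, for small $\varepsilon$, each of these runs has $|\bar y_n-1|\le\nu/2$ at every multiple $n$ of $P$. Up to and including the first multiple at which this fails, induction gives $|y_k-1|\le\nu/2+O(\varepsilon^2)\le\nu$. So Step 3 applies throughout that time.

Suppose that the claim fails for some runs along a sequence $\varepsilon\to0$, first at the times $n_\varepsilon$. Passing to a subsequence, we may assume that all exits are on the same side.

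Take first the case $\bar y_{n_\varepsilon}>\hat y:=1+\nu/2$. The increments are $O(\varepsilon^2)$, so $n_\varepsilon\to\infty$ and $y_{n_\varepsilon-j}\to\hat y$ for each fixed $j\ge0$. Put $s=\delta/\hat y^2<\delta$ and write $u_k=sx_k+\tilde f_k$. By (11), $\tilde f$ is uniformly bounded and $\tilde f_{n_\varepsilon-j}\to p_{-j}/\hat y$. Formula (7) and dominated convergence give

$$x_{n_\varepsilon-j}\to\frac{\xi_{-j}(s)}{\hat y},\qquad u_{n_\varepsilon-j}\to\frac{s\xi_{-j}(s)+p_{-j}}{\hat y}.$$

Therefore

$$\frac{\bar y_{n_\varepsilon}-\bar y_{n_\varepsilon-P}}{\varepsilon^2}\to\frac{P\,V(s)}{\hat y^3}<0 .$$

This contradicts $\bar y_{n_\varepsilon}>\hat y\ge\bar y_{n_\varepsilon-P}$. For an exit below $\hat y:=1-\nu/2$, the same limit holds with $\delta<s<s_0$. It is then positive, while the increment at the exit is negative. This proves the claim.

**Step 5: the gradient does not vanish.** Fix such an $\varepsilon$. Every run from the open set in Step 4 satisfies $|y_n-1|\le\nu$ and (11) for all $n$. It therefore stays in a compact set away from the origin. Since $\delta x_n^*+f_n-(\delta\xi_n+p_n)\to0$, the choice of $\nu$ gives $\liminf_n|u_n|\ge\mu/2$. The first component of the gradient is $\varepsilon u_n$, so

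$$\liminf_n\Gamma(\theta_n)\ge\tfrac12(1-\nu)\,\varepsilon\mu>0.\qquad∎$$
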